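# Learning Performatively Stable Market Equilibria under Strong Monotonicity or Large Privacy Costs: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Le Cadre, Datar, Guckert and Altman model an electricity market whose End Users (EUs) choose the bias and variance of the readings they report. Their main convergence theorem bounds the error of a distributed stochastic gradient method with respect to the Performatively Stable Equilibrium (PSE), in terms of a strong monotonicity modulus. We prove this theorem in a few lines, with better constants, from the fact that the expected gradient does not depend on the noise distribution. We also show that the modulus cannot be positive unless all variances are fixed, and that their uniqueness theorems for the PSE and the Nash Equilibrium (NE) are false as stated. For free variances bounded away from zero, and privacy costs above an explicit threshold, we determine the set of PSEs and recover the same error bound, with a positive constant, for the distance to this set.**

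***Index Terms*—Performative Prediction, Statistical Privacy, Stochastic Gradient Method, Monotone Game.**

## I. INTRODUCTION

An EU who does not want to reveal its nominal demand can bias its reading and add noise to it. In the market of [1], a Data Aggregator (DA) pays for accurate readings, and each EU weighs this payment against a cost of information release. Since the EUs choose the noise variances, the data distribution moves with their decisions. This places the game in the framework of performative prediction [2], [3].

### A. Problem Statement

We take the main theorem of [1] to be its Thm. 4, on the Distributed Repeated Stochastic Gradient Method (Dist-RSGM). Let $\omega$ be the strong monotonicity modulus of the pseudo-gradient, $L$ a Lipschitz constant for it, and $\sigma^2$ a bound on the variance of the sampled gradient. The theorem states that, for $\rho\in(0,1)$ and $0<\eta<\omega(1-\rho)/(8L^2)$, the errors $e_t=\|y^t-y^{\rm PSE}\|$ satisfy

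$$\mathbb E_t[e_{t+1}^2]\le\frac{(1+2\eta\omega\rho+2\eta^2\omega^2\rho^2)\,e_t^2+4\eta^2\sigma^2}{1+\eta\omega(1+\rho)}.\tag{1}$$

It presupposes that the PSE exists and is unique [1, Thm. 3]. The companion claim for the NE is [1, Thm. 2]. We seek an elementary proof that uses none of the intermediate results of [1].

### B. Main Contributions

i) We prove [1, Thm. 4] in full (Thm. 1). Its stepsize condition forces $\omega>0$. From this alone we obtain a unique PSE, a unique NE, and a bound stronger than (1) in which $\rho$ does not appear.

ii) We show that $\omega>0$ is possible only when every variance is fixed, contrary to [1, Prop. 3]. With free variances, [1, Thm. 4] admits no stepsize. Moreover, [1, Thms. 2 and 3] cannot be proved as stated, because they have counterexamples (Prop. 1).

iii) We treat free variances under an explicit lower bound on the privacy costs, which replaces [1, Asm. 5]. We find all the PSEs and prove (1) for the distance to them, with an explicit positive constant in place of $\omega$ (Thm. 2). The NE always exists, and is unique under a separate matrix condition (Prop. 2).

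Throughout, the variances have positive lower bounds. We do not address the other algorithms of [1] or its contract design problem.

### C. Reviewed Literature

The proof in [1] bounds the Wasserstein distance between two Gaussian laws, deduces a bound on the bias of the gradient, and invokes two theorems of Narang et al. [3]. One is a contraction theorem for repeated retraining, and the other concerns biased stochastic gradients. The analyses in [4]–[6] also control the distribution shift through a sensitivity constant. Farina and Perdomo [7] avoid this constant, but their guarantee is for a mixture of the iterates.

We remove the shift instead of estimating it. The authors of [1] note that the gradient is affine in the noise, and use this for Lipschitz and variance bounds. Since the noise is centered, it also makes the bias exactly zero. A similar cancellation for squared losses appears in Kabra and Patel [8] and in Hardt [9]. What remains is the classical contraction argument for projection methods [10, Ch. 12] and the usual one-step estimate of stochastic approximation [11]. Requiring monotonicity only towards the solution set, as we do in Thm. 2, is also a known idea [12], [13]. Our contribution there is to establish such an inequality for this game.

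Sec. II recalls the game, Sec. III proves the main theorem, and Sec. IV deals with free variances. We conclude in Sec. V.

### Notations

Norms are Euclidean, $P$ is the projection onto the joint strategy set, and $\mathbb E_t$ is the expectation given $y^0,\dots,y^t$. For two profiles under comparison, $\Delta$ denotes their difference. Besides elementary convexity, we use only Banach's fixed point theorem and, in Prop. 2, Brouwer's.

## II. THE DECISION-DEPENDENT GAME

### A. Description of the Agents

There are $N$ EUs. EU $n$ has nominal demand $\theta_n$ and chooses:

- its demand and controllable generation $x_n=(D_n,G_n)$, each in a compact interval;
- its bias $u_n=\hat\theta_n-\theta_n$, in a compact interval containing $0$;
- its variance $V_n\in[\underline V_n,\overline V_n]$, where $\underline V_n>0$.

We write $z_n=(x_n,u_n)$ and $y_n=(z_n,V_n)$. The joint strategy set $\mathcal Y$ is a box. As in [1], the net import $Q_n=D_n-G_n-G_n^{nc}$ is a dependent variable, with $G_n^{nc}$ a constant.

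The readings are $\theta+u+\varepsilon$, with $\varepsilon\sim\mathcal N(0,\operatorname{diag}V)$. The DA estimates $x_n$ by $A_n(u+\varepsilon)+d_n$, where $d_n\in\mathbb R^2$ and the matrix $A_n$ has columns $A_{n1},\dots,A_{nN}\in\mathbb R^2$. Up to an additive constant, the cost [1, (7)] is

$$\begin{aligned}J_n(y,\varepsilon)={}&Q_n+\tilde a_n(D_n-\theta_n)^2+\frac{a_n}{2}G_n^2+b_nG_n+\xi\Big(\sum_mQ_m\Big)^2\\&+\frac{c_n^Iu_n^2}{2V_n}+\beta_n\|x_n-A_n(u+\varepsilon)-d_n\|^2,\end{aligned}\tag{2}$$

with $\tilde a_n,a_n,b_n>0$ and $\xi,c_n^I,\beta_n\ge0$. It is smooth, and convex in $y_n$ because $u^2/V$ is convex for $V>0$.

### B. Solution Concepts and Algorithm

A profile $y$ is a PSE if each $y_n$ minimizes $\mathbb E J_n$ given $y_{-n}$, with the law of $\varepsilon$ held at $\mathcal N(0,\operatorname{diag}V)$. It is an NE if the same holds when a deviation in $V_n$ also changes that law.

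Let $g(y,\varepsilon)=(\nabla_{y_n}J_n(y,\varepsilon))_n$, with gradients taken at fixed $\varepsilon$ as in [1, Sec. VI-B]. Dist-RSGM is the iteration

$$y^{t+1}=P\big(y^t-\eta\,g(y^t,\varepsilon^t)\big),\qquad\varepsilon^t\sim\mathcal N(0,\operatorname{diag}V^t).$$

Set $F(y)=g(y,0)$. By (2),

$$g(y,\varepsilon)=F(y)+B\varepsilon\tag{3}$$

for a constant matrix $B$. Thus $F$ is the expected gradient under every centered noise law. Let $L>0$ be any Lipschitz constant of $F$ on $\mathcal Y$. Let $\sigma^2$ be any bound on $\mathbb E\|B\varepsilon\|^2$ over the feasible variances, which is the defining property [1, (26)]. One may take

$$\sigma^2=4\sum_{n,m}\beta_n^2\,\overline V_m\big(\|A_{nm}\|^2+\langle A_{nn},A_{nm}\rangle^2\big).$$

## III. CONVERGENCE ANALYSIS

### A. Preliminary Result

**Lemma 1:** Let $\eta>0$.

(a) The PSEs are the equilibria of the noiseless game with costs $J_n(\cdot,0)$, that is, the fixed points of $y\mapsto P(y-\eta F(y))$. The NEs are the fixed points of the same map with $F$ replaced by $F+k$, for a constant vector $k$.

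(b) If $y^*$ and $f$ are determined by $y^t$ and satisfy $y^*=P(y^*-\eta f)$, then

$$\mathbb E_t\|y^{t+1}-y^*\|^2\le\big\|y^t-y^*-\eta(F(y^t)-f)\big\|^2+\eta^2\sigma^2.$$

*Proof:* (a) For $\varepsilon\sim\mathcal N(0,\operatorname{diag}W)$, expanding the last square in (2) gives

$$\mathbb E J_n(y,\varepsilon)=J_n(y,0)+\beta_n\sum_m\|A_{nm}\|^2W_m.\tag{4}$$

For a PSE, the last term is constant under deviations. For an NE, $W=V$, and this term adds the constant $\beta_n\|A_{nn}\|^2$ to the derivative in $V_n$. The fixed point equations are the optimality conditions of the EUs' convex problems.

(b) Since $P$ is nonexpansive, (3) gives

$$\|y^{t+1}-y^*\|\le\|y^t-y^*-\eta(F(y^t)-f)-\eta B\varepsilon^t\|.$$

Square this inequality and use $\mathbb E_t\varepsilon^t=0$. ∎

### B. Convergence Proof for Dist-RSGM

**Theorem 1:** Suppose that $\omega>0$ and $\langle F(y)-F(y'),y-y'\rangle\ge\omega\|y-y'\|^2$ on $\mathcal Y$. Then the game has a unique PSE and a unique NE, and for every $\eta>0$,

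$$\mathbb E_t[e_{t+1}^2]\le(1-2\eta\omega+\eta^2L^2)\,e_t^2+\eta^2\sigma^2.\tag{5}$$

In particular, (1) holds for all $\rho\in[0,1]$ and $0<\eta\le\omega/(2L^2)$.

*Proof:* We may assume that $\mathcal Y$ is not a single point, so that $\omega\le L$. Expanding the square gives

$$\|y-y'-\eta(F(y)-F(y'))\|^2\le(1-2\eta\omega+\eta^2L^2)\|y-y'\|^2.\tag{6}$$

For $\eta=\omega/L^2$, both maps in Lem. 1(a) are therefore contractions of $\mathcal Y$, and each has exactly one fixed point. Lem. 1(b), with $y^*=y^{\rm PSE}$ and $f=F(y^*)$, together with (6), gives (5).

For $\eta\le\omega/(2L^2)$, put $s=\eta\omega\le1$. The factor in (5) is at most $1-s$, and

$$(1-s)\big(1+s(1+\rho)\big)\le1+s\rho,\qquad1+s(1+\rho)\le4.\tag{7}$$

Hence each coefficient in (5) is at most the corresponding one in (1). ∎

Every stepsize allowed in [1, Thm. 4] lies in this range, so that theorem is proved.

## IV. EQUILIBRIUM ANALYSIS WITH FREE VARIANCES

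### A. Failure of Strong Monotonicity and Uniqueness

The hypothesis $\omega>0$ is derived in [1, Prop. 3] from [1, Asm. 5]. That assumption asks that, for all $m\ne n$,

$$c_n^I\ge\beta_m\overline V_n\big((A_{mn})_1+(A_{mn})_2\big)^2.\tag{8}$$

The derivation cannot be correct. If $\underline V_n<\overline V_n$, take two profiles with $u_n=0$ that differ only in $V_n$. They have the same $F$, so $\omega\le0$. The uniqueness claims themselves also fail.

**Proposition 1:** There are instances satisfying Asms. 1–5 of [1] with:

(a) a continuum of PSEs that differ only in their variances;

(b) a continuum of PSEs with different biases, for each $N\ge3$;

(c) a continuum of NEs.

The instances are given in the Appendix.

### B. Convergence to the Set of Performatively Stable Equilibria

We replace (8) by a condition that adds up the effects of a reading on all the other EUs.

**Assumption 1:** For every $n$, $\;c_n^I>(N-1)\overline V_n\sum_{m\ne n}\beta_m\|A_{mn}\|^2$.

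Equivalently, the following constant is positive:

$$\mu=\min_n\min\Big\{2\tilde a_n,\;a_n,\;\frac{c_n^I}{2\overline V_n}-\frac{N-1}{2}\sum_{m\ne n}\beta_m\|A_{mn}\|^2\Big\}.$$

**Theorem 2:** Let Asm. 1 hold.

(a) There is a profile $z^*=(x^*,u^*)$ such that the set of PSEs is

$$\mathcal S=\{(z^*,V)\in\mathcal Y:\ V_n=\overline V_n\text{ whenever }u_n^*\ne0\}.$$

So the PSE is unique if and only if $u_n^*\neq0$ for every $n$ with $\underline V_n<\overline V_n$.

(b) Let $e_t=\operatorname{dist}(y^t,\mathcal S)$, $r_n^*=u_n^*/\overline V_n$, and

$$\omega_0=\frac\mu3\min\big(\{1\}\cup\{(r_n^*)^2:r_n^*\ne0\}\big)>0.$$

Then, for every $\eta>0$,

$$\mathbb E_t[e_{t+1}^2]\le(1-2\eta\omega_0+2\eta^2L^2)\,e_t^2+\eta^2\sigma^2.\tag{9}$$

In particular, (1) holds with $\omega_0$ in place of $\omega$, for all $\rho\in[0,1]$ and $0<\eta\le\omega_0/(2L^2)$.

*Proof:* Apart from the gradient of the privacy costs $c_n^Iu_n^2/(2V_n)$, the map $F$ is affine in $z$ and has no $V$-component. Let $M$ be the matrix of this affine part. Put $w_n=\Delta x_n-A_{nn}\Delta u_n$ and $p_n=\sum_{m\ne n}A_{nm}\Delta u_m$. From (2),

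$$\langle M\Delta z,\Delta z\rangle=\sum_n\big[2\tilde a_n\Delta D_n^2+a_n\Delta G_n^2+2\beta_n\langle w_n,w_n-p_n\rangle\big]+2\xi\Big(\sum_n\Delta Q_n\Big)^2.$$

Completing the square and applying the Cauchy–Schwarz inequality,

$$2\langle w_n,w_n-p_n\rangle\ge-\tfrac12\|p_n\|^2\ge-\tfrac{N-1}2\sum_{m\ne n}\|A_{nm}\|^2\Delta u_m^2.$$

By the definition of $\mu$, it follows that

$$\langle M\Delta z,\Delta z\rangle+\sum_n\frac{c_n^I}{2\overline V_n}\Delta u_n^2\ge\mu\|\Delta z\|^2.\tag{10}$$

(a) With the variances fixed at $\overline V$, the privacy costs contribute $\sum_nc_n^I\Delta u_n^2/\overline V_n$ to $\langle\Delta F,\Delta y\rangle$. By (10) and Thm. 1, the noiseless game with these fixed variances has a unique equilibrium $z^*$.

The cost $J_n(y,0)$ does not depend on $V_{-n}$. It is strictly decreasing in $V_n$ if $u_n\ne0$, and constant in $V_n$ otherwise. So $y_n$ is a best response exactly when $z_n$ is a best response at variance $\overline V_n$ and $u_n(\overline V_n-V_n)=0$. Lem. 1(a) now gives $\mathcal S$.

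(b) Write $y=y^t$, let $y^*$ be its nearest point in $\mathcal S$, and let $\Delta y=y-y^*$. Thus $V_n^*=\overline V_n$ if $u_n^*\ne0$, and $\Delta V_n=0$ otherwise.

Define $f$ from $F(y^*)$ by replacing the $V_n$-coordinate, for each $n$ with $u_n^*\ne0$, by $-c_n^Iu_n^2/(2\overline V_n^2)$. This value is nonpositive, $V_n^*$ is at its upper bound, and $P$ acts coordinatewise. Hence $y^*=P(y^*-\eta f)$ still holds.

Put $h=F(y)-f$. A replaced coordinate of $h$ is the change in that coordinate of $F$ when $V_n$ alone moves from $\overline V_n$ to its value in $y$. It is thus at most $L|\Delta V_n|$ in absolute value, and

$$\|h\|^2\le2L^2\|\Delta y\|^2.\tag{11}$$

Next, write $\langle h,\Delta y\rangle=\langle M\Delta z,\Delta z\rangle+\sum_nc_n^I\pi_n$, where $c_n^I\pi_n$ collects the privacy terms of EU $n$. Dropping the index $n$, we claim that

$$2\overline V\pi\ge\Delta u^2+(\Delta u-r^*\Delta V)^2.\tag{12}$$

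If $u^*=0$, then $\pi=\Delta u^2/V$ and (12) is immediate. Otherwise, put $r=u/V$. Then

$$\overline V(r-r^*)=\Delta u-r\Delta V,\qquad V(r-r^*)=\Delta u-r^*\Delta V,$$

and

$$\pi=(r-r^*)\Delta u+\frac{\overline V+V}{2\overline V^2}\,r^2\Delta V^2.$$

Therefore

$$2\overline V\pi\ge2(\Delta u-r\Delta V)\Delta u+r^2\Delta V^2=\Delta u^2+\overline V^2(r-r^*)^2,$$

and (12) follows from $\overline V\ge V$.

Combine (10) and (12), using $c_n^I/(2\overline V_n)\ge\mu$ and the inequality $p^2+(p-q)^2\ge(p^2+q^2)/3$. This gives

$$\begin{aligned}\langle h,\Delta y\rangle&\ge\mu\Big(\|\Delta z\|^2+\sum_n(\Delta u_n-r_n^*\Delta V_n)^2\Big)\\&\ge\frac\mu3\Big(\|\Delta z\|^2+\sum_n(r_n^*\Delta V_n)^2\Big)\ge\omega_0\|\Delta y\|^2.\end{aligned}\tag{13}$$

Since $e_{t+1}\le\|y^{t+1}-y^*\|$, Lem. 1(b), (11) and (13) yield (9).

For the last claim we may assume that $\mathcal S\ne\mathcal Y$. Then (11) and (13) force $\omega_0^2\le2L^2$. For $\eta\le\omega_0/(2L^2)$ we thus have $s=\eta\omega_0\le1$, the factor in (9) is at most $1-s$, and (7) applies. ∎

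For these stepsizes, iterating (9) gives

$$\mathbb E[e_t^2]\le(1-\eta\omega_0)^te_0^2+\eta\sigma^2/\omega_0.$$

*Remark 4.1:* The instance in Prop. 1(b) shows that Thm. 2(a) fails if the factor $N-1$ in Asm. 1 is replaced by any number below $(N-1)/2$.

### C. Nash Equilibrium

The instance in Prop. 1(c) satisfies Asm. 1, so uniqueness of the NE requires a different condition.

**Proposition 2:** An NE always exists. It is unique if $\langle M\Delta z,\Delta z\rangle>0$ for all $\Delta z\ne0$.

The condition holds, for example, if every $\beta_nA_{nn}$ is nonzero and the columns $A_{nm}$, $m\neq n$, are small enough. The proof is in the Appendix.

## V. CONCLUSION

In this game the noise distribution has no effect on the expected gradient. A PSE is therefore an equilibrium of the noiseless game, and Dist-RSGM is an unbiased projected gradient method. The main convergence theorem of [1] then follows from one expansion of a square. Its hypothesis excludes free variances, but under Asm. 1 the same estimate holds for them, measured by the distance to the set of PSEs.

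## APPENDIX

### A. Proofs

*Proof of Proposition 1:* Take $D_n\in[1,2]$, $G_n\in[0,1]$, $G_n^{nc}=2$, $u_n\in[-1,1]$, $V_n\in[1/2,1]$ and $\beta_n=1$. Asms. 1, 2 and 4 of [1] are built into Sec. II, and its Asm. 3 holds because $D_n>0$.

The vector $d_n$ can be chosen freely through the intercept of the DA's estimator. Once $A_n$ and $d_n$ are fixed, take $\theta_n$ and $b_n$ so large that $J_n(\cdot,0)$ is strictly decreasing in $D_n$ and strictly increasing in $G_n$ on $\mathcal Y$. By (4), every best response, in either sense, has $x_n=x_n^0=(2,0)$. It remains to minimize over $(u_n,V_n)$. Let $v=(1,0)^\top$.

(a) Take $d_n=x_n^0$, any $A_n$, and $c_n^I$ large enough for (8). The remaining noiseless cost is $c_n^Iu_n^2/(2V_n)+\|A_nu\|^2$. It is nonnegative and vanishes at $u=0$. So $(x^0,0,V)$ is a PSE for every feasible $V$.

(b) Take $d_n=x_n^0$, $A_{nm}=v$ for $m\ne n$, $A_{nn}=-\frac{N-1}2v$, and $c_n^I=(N-1)^2/2$. Then (8) holds for $N\ge3$. Let $u_m=s\in[-1,1]$ and $V_m=1$ for all $m$. We have $A_nu=\frac{N-1}2sv$, so the derivative of the cost in $u_n$ is

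$$c_n^Is+2\langle A_{nn},A_nu\rangle=0.$$

The derivative in $V_n$ is nonpositive, and $V_n$ is at its upper bound. By convexity, each such profile is a PSE.

(c) Take $N=2$, $c_n^I=2$, $A_{nm}=v$ for all $n,m$, and $d_n=x_n^0-\frac52v$. Both (8) and Asm. 1 hold. By (4), EU $n$ minimizes the convex function

$$u_n^2/V_n+\big(\tfrac52-u_1-u_2\big)^2+V_n.$$

Its derivatives in $u_n$ and $V_n$ vanish when $u_n=V_n$ and $u_1+u_2=3/2$. Every $u_1\in[1/2,1]$ therefore gives an NE. ∎

*Proof of Proposition 2:* By Lem. 1(a), the NEs are the fixed points of a continuous map of the box $\mathcal Y$ into itself. One exists by Brouwer's theorem.

Let $y,y'$ be two NEs. Adding their optimality conditions, and using the convexity of the privacy costs, gives

$$0\ge\langle F(y)-F(y'),y-y'\rangle\ge\langle M\Delta z,\Delta z\rangle.$$

Hence $z=z'$. The diagonal entry of $M$ for $u_n$ is $2\beta_n\|A_{nn}\|^2$, which is positive by hypothesis. Both $V_n$ and $V_n'$ minimize

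$$W\mapsto c_n^Iu_n^2/(2W)+\beta_n\|A_{nn}\|^2W$$

over $[\underline V_n,\overline V_n]$. This function is strictly convex or strictly increasing, so $V_n=V_n'$. ∎
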